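# CONVEXITY ALONG LINES ON NON-CONVEX DOMAINS

Claude

*Autonomous unpublished manuscript*

It is shown that a Borel function on a Borel subset of $\mathbb R^d$ that is convex along every line agrees with a convex function outside a set of Hausdorff dimension at most $d-1$. The bound is sharp. An application to comparing risk aversion by means of two-outcome lotteries is given.

## 1. Introduction

On a convex domain, Jensen's inequality for two points implies the inequality for any number of points, because a mixture can be formed in stages. On a non-convex domain the intermediate mixtures may be missing. The extension theorem of Peters and Wakker (1987) accordingly assumes the inequality for all finite mixtures. This paper asks how much the two-point inequalities alone imply.

On open domains they are known to imply convexity, and on finite domains they may be vacuous. The main theorem, in section 2, shows that for Borel functions on Borel subsets of $\mathbb R^d$ they imply convexity outside a set of dimension at most $d-1$. The domain may be totally disconnected and have Lebesgue measure zero. For continuous functions on such sets as the Sierpiński triangle, no points have to be excepted. Section 3 proves the lemma on which this rests, section 4 applies the theorem to risk aversion, and section 5 concludes.

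## 2. The two-point theorem

Let $d\ge2$, $T\subset\mathbb R^d$ and $f:T\to\mathbb R$. By $\dim$ we denote Hausdorff dimension, and by $\mathcal H^s$ Hausdorff measure.

**Definition 1.** The function $f$ is *convex* if

$$f\Big(\sum_{j=1}^n p_jx^j\Big)\le\sum_{j=1}^n p_jf(x^j)\tag{1}$$

for every convex combination of points $x^j\in T$ that itself lies in $T$. It is *line-convex* if this holds for $n=2$.

The first notion is that of Peters and Wakker (1987). The closest earlier result on the second is Yan (2014, Proposition 2.1): on an open set the two notions coincide. His proof uses a ball around the mixture, and he notes that the result fails for a set of four points. Mirebeau (2016, Remark 1.5) observes that it fails on planar grids too, although there it can be restored by coarsening the grid. Kuczma (1970) and Pokorný and Rmoutil (2014) remove exceptional sets in a different situation, where the inequalities are given on almost all of a convex domain.

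**Theorem 1 (two-point theorem).** *Let $T\subset\mathbb R^d$ be a Borel set, and let $f:T\to\mathbb R$ be Borel and line-convex. Then there are a Borel set $N\subset T$ with $\dim N\le d-1$ and a convex function $F:\mathbb R^d\to\mathbb R\cup\{\infty\}$ such that $F=f$ on $T\setminus N$. In particular, $f$ is convex on $T\setminus N$. If $f$ is non-decreasing in the coordinatewise order, then $F$ can be taken non-decreasing.*

For $d-1<s<d$, an *$(s,L)$-measure* is a compactly supported probability measure $\nu$ on $\mathbb R^d$ with $\nu(B(x,r))\le Lr^s$ for all balls. A *Frostman measure* is an $(s,L)$-measure for some such $s$ and some $L$. It vanishes on sets of dimension at most $d-1$. By Frostman's lemma, every Borel set of larger dimension carries one. The following lemma is proved in section 3.

**Lemma 1.** *Let $T$ and $f$ be as in Theorem 1, and let $E\subset T$ be Borel with $\dim E>d-1$. There are a Frostman measure $\mu$ on $E$ and a Borel map $P:E\to\mathbb R^d$ such that, for every Frostman measure $\mu'$ on $T$,*

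$$f(y)\ge f(x)+P(x)\cdot(y-x)\quad\text{for }\mu\times\mu'\text{-almost all }(x,y).\tag{2}$$

*If $f$ is non-decreasing, then $P\ge0$ $\mu$-almost everywhere.*

*Proof of Theorem 1.* We may suppose $\dim T>d-1$. For each open ball $O\subset\mathbb R^{d+1}$ with rational centre and radius, let $T_O=\{y\in T:(y,f(y))\in O\}$. Let $N_0$ be the union of the sets $T_O$ of dimension at most $d-1$. On each of the other sets $T_O$ choose a Frostman measure $\mu_O$.

Let $F$ be the supremum of the affine functions that are at most $f$ on $T\setminus N_0$. If $f$ is non-decreasing, admit only non-decreasing affine functions. The set $E=\{x\in T\setminus N_0:F(x)<f(x)\}$ is Borel.

Suppose $\dim E>d-1$. By Lemma 1 there is an $x\in E$ such that the affine function $l(y)=f(x)+P(x)\cdot(y-x)$ is at most $f$ almost everywhere for each of the countably many $\mu_O$. If $f$ is non-decreasing, we may take $l$ non-decreasing.

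If $f(y)<l(y)$ for some $y\in T\setminus N_0$, then $(y,f(y))$ lies in a rational ball $O$ strictly below the graph of $l$. Since $y\notin N_0$, the measure $\mu_O$ is defined, and $f<l$ on the set that carries it. This is impossible. So $l\le f$ on $T\setminus N_0$, and $F(x)\ge l(x)=f(x)$, contrary to $x\in E$.

Hence $N=N_0\cup E$ has dimension at most $d-1$. As $T\setminus N$ is non-empty, the supremum defining $F$ is over a non-empty family, so $F>-\infty$. Q.E.D.

The bound $d-1$ cannot be lowered, even for smooth $T$ and $f$.

**Example 1.** Let $T=\{x:x_d^2=1+x_1^2+\dots+x_{d-1}^2\}$ and $f(x)=-|x|^2$. No line meets $T$ more than twice, so $f$ is line-convex. Every dense subset of $T$ has convex hull $\mathbb R^d$. So if $T\setminus N$ is dense in $T$, each of its points is a convex combination of others, and (1) fails. Thus $N$ must have $\mathcal H^{d-1}(N)>0$.

Some regularity of $T$ is needed as well.

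**Example 2.** List the compact sets of positive Lebesgue measure as $K_\alpha$, $\alpha<2^{\aleph_0}$. Recursively choose a new point $x^\alpha\in K_\alpha$ that is on no line through two earlier points. This is possible because continuum many lines meet $K_\alpha$ in continuum many points, while fewer lines are forbidden. On $T=\{x^\alpha\}$ the function $-|x|^2$ is line-convex. For every Lebesgue null set $N$, the set $T\setminus N$ is dense in $\mathbb R^d$, so the function is not convex on it.

Under the following conditions the exceptional set disappears.

**Corollary 1.** *Let $T$ be Borel, with every non-empty relatively open subset of dimension greater than $d-1$. Let $f$ be continuous and line-convex. Then (1) holds whenever the mixture lies in $T$ and in the interior of $\operatorname{conv}(T)$. If $d\le3$, then $f$ is convex.*

*Proof.* In the proof of Theorem 1 the sets $T_O$ are now relatively open. So $N_0=\emptyset$ and $F\le f$ on $T$. Hence $F$ is finite on $\operatorname{conv}(T)$ and continuous on its interior. Since $T\setminus N$ is dense in $T$, we have $F=f$ at all points of $T$ in that interior. This gives the first claim.

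Now let $d\le3$, and let $x=\sum p_jx^j\in T$ lie on the boundary of $\operatorname{conv}(T)$. Minimize the right side of (1) over the weights that represent $x$. The minimum is attained at a vertex, so we may assume that the $x^j$ are affinely independent and all $p_j>0$. The $x^j$ then lie in a supporting hyperplane, so $n\le d$.

Only $n=d=3$ needs an argument. Take $x^0\in T$ off the hyperplane. All points of $T$ near $x$ lie in the simplex with vertices $x^0,\dots,x^3$. At those outside $N$, the value $f=F$ is at most the affine interpolant of $f$ at the vertices. Letting such points tend to $x$ gives (1). Q.E.D.

So every continuous line-convex function on the Sierpiński triangle, the von Koch curve, or the square of the middle-third Cantor set is convex. The restriction $d\le3$ is necessary.

**Example 3.** Let $d\ge4$. Let $x^0$ be the centroid of a triangle $x^1x^2x^3$ in the plane of the first two coordinates. Put $c_0=1$ and $c_1=c_2=c_3=0$. Let $h(x)=x_3^2/x_d$ for $x_d>0$, and $h(x)=0$ for $x_3=x_d=0$; this function is convex. For small $\epsilon$, let $T$ consist of the four points and the four open sets

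$$\{x:x_d>0,\ |h(x)-c_j|<|x-x^j|<\epsilon\}.$$

Put $f(x^j)=c_j$, and $f=h$ elsewhere. Each $x^j$ is in the closure of its open set, and $f$ is continuous. Also $f\ge h$, and no $x^j$ lies strictly between two points of $T$. So $f$ is line-convex, but (1) fails at $x^0$.

**Corollary 2.** *If $T$ and $f$ are Borel and (1) holds with equality for $n=2$, then $f$ agrees with an affine function outside a set of dimension at most $d-1$.*

*Proof.* Theorem 1 gives convex functions $F=f$ and $F'=-f$ on a set $T'$ with $\dim(T\setminus T')\le d-1$. We may suppose $\dim T'>d-1$. Then $T'$ contains an interior point of $\operatorname{conv}(T')$. The convex function $F+F'$ is at most $0$ on $\operatorname{conv}(T')$ and vanishes at that point, so it vanishes on $\operatorname{conv}(T')$. Hence $F$ is affine there. Q.E.D.

## 3. Linearity of the slopes

A line-convex function has a slope along most lines through most points. The difficulty is to show that this slope is linear in the direction, although $T$ need not contain any segment.

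Let $S$ be the unit sphere, $\sigma$ its normalized surface measure, and $\operatorname{dir}v=v/|v|$. A function or set is *even* if it is unchanged when $e\in S$ is replaced by $-e$. Write $I_t(\nu)=\iint|x-y|^{-t}\,d\nu(x)\,d\nu(y)$. For an $(s,L)$-measure and $t<s$, this energy is bounded in terms of $s,t,L$.

We use the following classical facts; chapter numbers refer to Mattila (1995).

(a) If $f$ is Borel on a Borel set $E$ with $\dim E>d-1$, then $f$ is continuous on a compact $K\subset E$ that carries an $(s,L)$-measure $\mu$ with $\limsup_{r\downarrow0}r^{-s}\mu(B(x,r))>0$ for $\mu$-almost all $x$. [Normalize $\mathcal H^s$ on a suitable set of finite positive measure, using Davies (1952), the density bounds of ch. 6, and Lusin's theorem.]

(b) For almost all $e$, almost all conditional measures of a Frostman measure on the lines parallel to $e$ have no atoms [Marstrand (1954); ch. 10].

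(c) For a finite measure $m$ and $\epsilon>0$, the set where $\limsup_{r\downarrow0}r^{1-d}m(B(\xi,r))>\epsilon$ has finite $\mathcal H^{d-1}$-measure (ch. 6).

(d) A Borel set of finite $\mathcal H^{d-1}$-measure splits into a part covered by countably many $(d-1)$-dimensional $C^1$ manifolds and a *purely unrectifiable* part, which meets every such manifold in an $\mathcal H^{d-1}$-null set (ch. 15).

(e) A purely unrectifiable Borel set of finite $\mathcal H^{d-1}$-measure in $\mathbb R^d$ has null projections onto almost all hyperplanes (Besicovitch–Federer; ch. 18).

Let $\mathcal M$ be the class of non-zero finite compactly supported measures with $I_t<\infty$ for some $t\in(d-1,d)$. Let $\pi_e$ be the orthogonal projection onto $e^\perp$. Norms and inner products of functions are those of $L^2(e^\perp)$. The next lemma is a variant of known facts on radial projections; see Orponen (2019).

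**Lemma 2.** *For $\nu\in\mathcal M$ and almost all $e$, the image of $\nu$ under $\pi_e$ has a density $\rho^e_\nu\in L^2(e^\perp)$. Moreover:*

*(i) There is $c=c(d)>0$ such that, for $\nu,\nu'\in\mathcal M$ and every even Borel function $h(x,e)\ge0$,*

$$\iint \frac{h(x,\operatorname{dir}(y-x))}{|y-x|^{d-1}}\,d\nu'(y)\,d\nu(x)=c\iint h(x,e)\,\rho^e_{\nu'}(\pi_ex)\,d\nu(x)\,d\sigma(e).\tag{3}$$

*The distribution of $\operatorname{dir}(y-x)$ under $\nu\times\nu$ has the same null sets as $\sigma$.*

*(ii) Given $s,L,\epsilon$, there is $\eta>0$ with the following property. If $\nu$ is an $(s,L)$-measure with support of diameter at most $d$, and $W\subset\mathbb R^d\times S$ is an even Borel set with $(\nu\times\sigma)(W)<\eta$, then*

$$(\nu\times\nu)\{(x,y):(x,\operatorname{dir}(y-x))\in W\}<\epsilon.$$

*Proof.* The Fourier transform of the projected measure is the restriction of $\hat\nu$ to $e^\perp$. Averaging Lebesgue measure on $e^\perp$ over $e$ gives a multiple of $|\xi|^{-1}d\xi$. Also $I_t(\nu)$ is a multiple of $\int|\hat\nu|^2|\xi|^{t-d}d\xi$ (ch. 12). So Plancherel's theorem gives $\int\|\rho_\nu^e\|^2d\sigma=CI_{d-1}(\nu)<\infty$.

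Let $\nu_\delta=\nu*\varphi_\delta$, where $\varphi_\delta$ is a smooth radial mollifier of width $\delta$. Since $|1-\hat\varphi_\delta(\xi)|^2\le C|\delta\xi|^{t-d+1}$, we have

$$\int\|\rho^e_\nu-\rho^e_{\nu_\delta}\|^2d\sigma\le C\delta^{t-d+1}I_t(\nu),\qquad \rho^e_{\nu_\delta}\le C\delta^{1-d}\nu(\mathbb R^d).\tag{4}$$

In particular, $\rho_\nu^e$ can be chosen jointly Borel and even.

With $\nu'_\delta$ in place of $\nu'$, (3) is integration in polar coordinates around $x$. Let $h$ be bounded and continuous, and let $\delta\to0$. The right side converges by (4) and Cauchy–Schwarz. Fatou's lemma, with $h=1$, shows that $|y-x|^{1-d}$ is $\nu\times\nu'$-integrable. So the left side converges by dominated convergence, as $\varphi_\delta*|\cdot|^{1-d}\le C|\cdot|^{1-d}$. Both sides of (3) define finite measures, so (3) extends to Borel $h$.

For $\nu'=\nu$ and $h=h(e)$, the right side of (3) is $c\int h(e)\|\rho_\nu^e\|^2d\sigma$. As $\|\rho_\nu^e\|>0$, this gives the claim on null sets.

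For (ii), fix $t\in(d-1,s)$. By (3), (4) and Cauchy–Schwarz, the probability in question is at most $C(\delta^{1-d}\eta+\delta^{(t-d+1)/2})$, with $C$ depending only on $d,s,t,L$. Choose first $\delta$ and then $\eta$. Q.E.D.

In the next two lemmas, $\nu$ is an $(s,L)$-measure, and $g$ and $A$ are real Borel functions on $\mathbb R^d$. We assume that $A(rv)=rA(v)$ for all real $r$, and that

$$g(y)-g(x)=A(y-x)\quad\text{for }\nu\times\nu\text{-almost all }(x,y).\tag{5}$$

So the slope of a chord of $g$ depends only on its direction. Write $\tilde x=(x,g(x))$. We first select suitable scales, by an argument of the type of Pliss (1972).

**Lemma 3.** *There are $b,C>0$ such that, for arbitrarily small $\delta$, there is a finite family of disjoint Borel sets $Q$ of positive measure with*

$$\sum_Q\nu(Q)\ge b,\qquad \operatorname{diam}\{\tilde x:x\in Q\}\le C\delta,\qquad I_{d-1}(\nu|_Q)\le C\delta^{1-d}\nu(Q)^2.$$

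*Proof.* Fix $t\in(d-1,s)$. Let $R_n(x)$ be the dyadic cube of side $2^{-n}$ containing $x$; almost surely all these cubes have positive measure. Put

$$u_n(x)=2^{nt}\nu(R_n(x)),\qquad v_n=\max_{j\ge n}u_j,\qquad E_n=\{u_n=v_n\}.$$

Then $v_n\le C2^{-n(s-t)}$, while $v_0$ is almost surely bounded away from zero. Off $E_n$ we have $v_n=v_{n+1}$. On $E_n$,

$$v_n/v_{n+1}\le u_n/u_{n+1}\le w_n:=\nu(R_n(x))/\nu(R_{n+1}(x)).$$

Since $\int w_n\,d\nu\le2^d$ and $\log w\le\sqrt w$, Cauchy–Schwarz gives

$$\int\log(v_n/v_{n+1})\,d\nu\le(2^d\nu(E_n))^{1/2}.$$

The sum of the left sides over $n<k$ is at least $k(s-t)\log2-C$. So for some $b>0$ we have $\nu(E_n)\ge4b$ for infinitely many $n$.

Take such an $n$, and let $\delta=2^{-n}$. Keep the dyadic cubes $R$ of side $\delta$ with $\nu(R\cap E_n)\ge2b\,\nu(R)>0$. The corresponding sets $R\cap E_n$ have total measure at least $2b$.

A dyadic subcube of $R$ of side $2^{-j}\delta$ that meets $E_n$ has measure at most $2^{-jt}\nu(R)$. Hence $\nu|_{R\cap E_n}$, normalized and rescaled to the unit cube, is a $(t,L')$-measure, with $L'$ independent of $n$ and $R$. In particular, $I_{d-1}(\nu|_{R\cap E_n})\le C\delta^{1-d}\nu(R\cap E_n)^2$.

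Apply Lemma 2(ii) with $W=\mathbb R^d\times\{e:|A(e)|>\Lambda\}$, for a large $\Lambda$ independent of $n$ and $R$. By (5), at least half of the pairs in $R\cap E_n$ satisfy $|g(y)-g(x)|\le\Lambda\sqrt d\,\delta$. Fix an $x$ for which at least half of the $y\in R\cap E_n$ do so, and let $Q$ be the set of these $y$. Q.E.D.

**Lemma 4.** *Under (5), there is $P\in\mathbb R^d$ with $A(e)=P\cdot e$ for almost all $e\in S$.*

*Proof.* Restricting and renormalizing $\nu$, we may suppose that $g$ is bounded. Let $Z=S\times\mathbb R$, let $q(e)=(e,A(e))\in Z$, and let $m$ be the image of $\sigma$ under $q$. Put

$$\omega(x,y)=\frac{\tilde y-\tilde x}{|y-x|}\in Z.$$

By (5), $\omega(x,y)=q(\operatorname{dir}(y-x))$ almost surely. By Lemma 2(i), the distribution of $\omega$ under $\nu\times\nu$ has the same null sets as $m$.

*Step 1: some Borel set of finite $\mathcal H^{d-1}$-measure has positive $m$-measure.*

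Suppose not. By (c) and Egorov's theorem, there is $G\subset S$ with $\sigma(G)\ge3/4$ such that

$$m(B(q(e),r))=o(r^{d-1})\quad\text{as }r\downarrow0,\text{ uniformly for }e\in G.\tag{6}$$

Take a family from Lemma 3, and write $\rho_Q^e$ for the projected density of $\nu|_Q$. By (3) and Markov's inequality, there is $M$, independent of $\delta$ and $Q$, such that

$$G_Q=\{e\in G:\|\rho_Q^e\|^2\le M\delta^{1-d}\nu(Q)^2\}$$

has measure at least $1/2$. Consider

$$J=\int\Big\|\sum_Q1_{G_Q}(e)\rho_Q^e\Big\|^2d\sigma=\sum_{Q,Q'}\int_{G_Q\cap G_{Q'}}\langle\rho_Q^e,\rho_{Q'}^e\rangle\,d\sigma.$$

The function inside the norm is supported in a ball of fixed radius. Its integral, averaged over $e$, is at least $b/2$. By Cauchy–Schwarz, $J\ge c_0$ for some $c_0>0$ independent of $\delta$.

By (3), the pairs $Q,Q'$ at distance at most $\gamma$ contribute at most

$$c^{-1}\iint_{|x-y|\le\gamma+2C\delta}|x-y|^{1-d}\,d\nu\,d\nu.$$

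Fix $\gamma>0$ so that this is at most $c_0/2$ for small $\delta$.

For any other pair, the closure $\Omega$ of $\omega(Q\times Q')$ has diameter at most $C_\gamma\delta$. By (3), $\langle\rho_Q^e,\rho_{Q'}^e\rangle=0$ for almost all $e$ with $q(e)\notin\Omega\cup-\Omega$. By (6), the remaining $e\in G$ have measure $o(\delta^{d-1})$, uniformly over the pairs. On $G_Q\cap G_{Q'}$ the inner product is at most $M\delta^{1-d}\nu(Q)\nu(Q')$. So these pairs together contribute $o(1)$ as $\delta\to0$. This contradicts $J\ge c_0$.

*Step 2: $m(Y)=0$ if $Y\subset Z$ is compact, purely unrectifiable and of finite $\mathcal H^{d-1}$-measure.*

For $\theta=(\theta_1,\theta')\in[-1,1]^d$, let $\nu_\theta$ be the image of $\nu$ under $x\mapsto x+g(x)\theta$. Fix $t\in(d-1,s)$. For all $v\ne0$ and $z\in\mathbb R$,

$$\int_{[-1,1]^d}|v+z\theta|^{-t}\,d\theta\le C|v|^{-t}.$$

This is clear if $2\sqrt d\,|z|\le|v|$. Otherwise the integral is at most $C|z|^{-t}$, because $t<d$. It follows that $I_t(\nu_\theta)<\infty$ for almost all $\theta$. Fix $\theta_1$ such that this holds for almost all $\theta'$.

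Write $\omega=(v,z)$ and $v=(v_1,v')$. Apply Lemma 2(i) to $\nu_\theta$ for such $\theta'$. We find that $v_1+z\theta_1\ne0$ almost surely, and that

$$\frac{v'+z\theta'}{v_1+z\theta_1}\tag{7}$$

has an absolutely continuous distribution in $\mathbb R^{d-1}$.

The map $\Phi(v,z)=(v',z)/(v_1+z\theta_1)$ is a local diffeomorphism from the part of $Z$ where it is defined into $\mathbb R^d$. So $\Phi(Y)$ is a countable union of compact purely unrectifiable sets of finite measure. By (e), for almost all $\theta'$ its image under $(u,\zeta)\mapsto u+\zeta\theta'$ is Lebesgue null. This image contains (7) whenever $\omega\in Y$ and (7) is defined. Choosing $\theta'$ with both properties, we see that $\omega\in Y$ has probability zero.

*Step 3: $g$ is affine on a set of positive measure.*

Apply (d) in charts of $Z$. By steps 1 and 2 and inner regularity, $m(\Gamma)>0$ for some $(d-1)$-dimensional $C^1$ submanifold $\Gamma$ of $Z$. The cone $H=\{r\xi:r>0,\ \xi\in\Gamma\}$ is a $C^1$ hypersurface of $\mathbb R^{d+1}$. Each of its tangent hyperplanes passes through the origin.

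We have $\tilde y\in\tilde x+H$ for a set of pairs $(x,y)$ of positive measure. By Cauchy–Schwarz,

$$\tilde y\in(\tilde x+H)\cap(\tilde x'+H)$$

for a set of triples $(x,x',y)$ of positive measure. For fixed $x,x'$, the points where these two hypersurfaces meet transversally form a $C^1$ manifold of dimension $d-1$. Its projection to $\mathbb R^d$ is $\nu$-null. So for almost all of these triples the two tangent hyperplanes at $\tilde y$ coincide. In particular, $\tilde x'$ lies on the tangent hyperplane of $\tilde x+H$ at $\tilde y$.

By Fubini's theorem we can fix $x$ and $y$ so that this holds for all $x'$ in a set $E'$ with $\nu(E')>0$. The hyperplane is not vertical, since $\nu$ vanishes on hyperplanes of $\mathbb R^d$. Thus $g$ is affine on $E'$, say with gradient $P$.

By (5), $A(y-x)=P\cdot(y-x)$ for almost all pairs in $E'$. Lemma 2(i), applied to $\nu|_{E'}$, completes the proof. Q.E.D.

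The use of generic projections in step 2 is in the spirit of Edgar and Miller (2003). We now reduce Lemma 1 to Lemma 4 by magnifying around a typical point.

*Proof of Lemma 1.* Take $K$ and $\mu$ from (a). For $x\in K$ and $e\in S$, the quotient

$$D(r)=\frac{f(x+re)-f(x)}{r},\qquad r\ne0,\ x+re\in T,$$

is non-decreasing in $r$, by line-convexity. Put

$$a^+(x,e)=\inf\{D(r):r>0,\ x+re\in K\},$$
$$a^-(x,e)=\sup\{D(r):r<0,\ x+re\in K\}.$$

Then $a^-\le a^+$. Both functions are Borel, because $K$ is compact and $f|_K$ is continuous. If $y=x+re\in K$ with $r>0$, then

$$a^+(x,e)\le\frac{f(y)-f(x)}{|y-x|}\le a^-(y,e).\tag{8}$$

So along a line parallel to $e$ the open intervals $(a^-,a^+)$ are pairwise disjoint. Hence $a^-$ and $a^+$ are equal and finite at all but countably many points of $K$ on that line.

Let $X$ be the even Borel set of pairs $(x,e)$ where they are not equal and finite. By (b), $(\mu\times\sigma)(X)=0$. Let $a$ be the common value off $X$, and $0$ on $X$. Then $a(x,-e)=-a(x,e)$. Monotonicity of $D$ gives

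$$f(x+re)\ge f(x)+r\,a(x,e)\quad\text{if }(x,e)\notin X\text{ and }x+re\in T.\tag{9}$$

We claim that, for $\mu$-almost all $x^0$, the function $a(x^0,\cdot)$ agrees almost everywhere with a linear function. By (a) and the differentiation theorem for Radon measures, we may assume two things. First, $x^0$ is a $\mu$-Lebesgue point of the map $x\mapsto\arctan a(x,\cdot)$ into the separable space $L^1(\sigma)$. Second, $r_n^{-s}\mu(B(x^0,r_n))$ is bounded away from zero for some sequence $r_n\downarrow0$.

Let $\nu_n$ be the normalized restriction of $\mu$ to $B(x^0,r_n)$, rescaled to the unit ball. These are $(s,L')$-measures for a common $L'$. Put $A(v)=|v|\,a(x^0,\operatorname{dir}v)$ and $A(0)=0$. Put

$$f_n(x)=f(x^0+r_nx)/r_n-c_n,$$

with $c_n$ chosen so that $0$ is a median of $f_n$ under $\nu_n$.

By the choice of $x^0$, the difference $a(x^0+r_nx,e)-A(e)$ tends to $0$ in $\nu_n\times\sigma$-probability. Apply Lemma 2(ii) at both ends of the chord in (8). We obtain

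$$f_n(y)-f_n(x)-A(y-x)\to0\quad\text{in }\nu_n\times\nu_n\text{-probability}.\tag{10}$$

By Lusin's theorem there are even compact sets $G_j\subset S$ on which $A$ is continuous, with $\sigma(G_j)\to1$. By Lemma 2(ii),

$$\eta_j:=\sup_n\,(\nu_n\times\nu_n)\{\operatorname{dir}(y-x)\notin G_j\}\to0.$$

With (10), this shows that the variables $f_n(y)-f_n(x)$ are tight. Since $0$ is a median,

$$\nu_n\{|f_n|>M\}\le2(\nu_n\times\nu_n)\{|f_n(y)-f_n(x)|>M\}.$$

So along a subsequence the distributions of $(x,f_n(x))$ converge weakly to a probability measure $\lambda$. Its first marginal $\nu$ is an $(s,L')$-measure.

For $\epsilon>0$, consider the pairs $((x,z),(y,w))$ with $y-x\in\mathbb RG_j$ and $|w-z-A(y-x)|\le\epsilon$. They form a closed set, which by (10) has $\lambda\times\lambda$-measure at least $1-\eta_j$. Letting $j\to\infty$ and $\epsilon\to0$ gives $w-z=A(y-x)$ almost surely. Fixing a typical $(x,z)$, we see that $\lambda$ is carried by the graph of the Borel function $g(y)=z+A(y-x)$. Thus (5) holds, and Lemma 4 proves the claim.

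Put $P(x)=d\int a(x,e)\,e\,d\sigma(e)$ where this integral exists, and $P(x)=0$ elsewhere. By the claim, the even Borel set

$$W=X\cup\{(x,e):a(x,e)\ne P(x)\cdot e\}$$

is $\mu\times\sigma$-null. By (3), for every Frostman measure $\mu'$ we have $(x,\operatorname{dir}(y-x))\notin W$ for $\mu\times\mu'$-almost all pairs. Now (9) gives (2).

Finally, if $f$ is non-decreasing, then $a(x,e)\ge0$ for $e\ge0$. Hence $P(x)\ge0$ for $\mu$-almost all $x$. Q.E.D.

## 4. An application to risk aversion

Let $\mathcal C$ be a set of consequences. A committee has $d$ members, with von Neumann–Morgenstern utility functions $U=(U^1,\dots,U^d):\mathcal C\to\mathbb R^d$. A further individual has utility function $V:\mathcal C\to\mathbb R$. The committee gives up a sure consequence for a lottery only if every member is willing to do so.

**Definition 2.** The committee is *more risk averse* than the individual, for a given class of lotteries and sure consequences, if

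$$\sum_jp_jU(\alpha^j)\ge U(\alpha)\ \Rightarrow\ \sum_jp_jV(\alpha^j)\ge V(\alpha)\tag{11}$$

for all lotteries $(p_j;\alpha^j)_{j=1}^n$ and consequences $\alpha$ in that class.

For one member this is the comparison of Yaari (1969). Peters and Wakker (1987, Theorem 2) characterize that case, on arbitrary $\mathcal C$, by $V=\psi\circ U$ with $\psi$ convex and non-decreasing. For several members, the next theorem shows that two-outcome lotteries give the same representation outside a small set of utility vectors.

**Theorem 2.** *Suppose that $\{(U(\alpha),V(\alpha)):\alpha\in\mathcal C\}$ is a Borel set, and that (11) holds for all lotteries with at most two outcomes. Then there are a set $N\subset\mathbb R^d$ with $\dim N\le d-1$ and a convex non-decreasing $F:\mathbb R^d\to\mathbb R\cup\{\infty\}$ such that $V=F\circ U$ on $\mathcal C'=\{\alpha:U(\alpha)\notin N\}$. Consequently, (11) holds for all simple lotteries and sure consequences in $\mathcal C'$.*

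*Proof.* Degenerate lotteries show that $V=\psi\circ U$ for a non-decreasing $\psi$ on $T=U(\mathcal C)$. The graph of $\psi$ is Borel, so $T$ and $\psi$ are Borel by the Lusin–Souslin theorem [Kechris (1995, Theorem 15.1)]. Two-outcome lotteries show that $\psi$ is line-convex. Theorem 1 now gives $N$ and $F$. If the consequences lie in $\mathcal C'$ and the left side of (11) holds, then

$$V(\alpha)=F(U(\alpha))\le F\Big(\sum p_jU(\alpha^j)\Big)\le\sum p_jV(\alpha^j).$$

Q.E.D.

Corollary 2 similarly gives a variant of the aggregation theorem of Harsanyi (1955). Keep the Borel assumption, and suppose that the individual is indifferent between a sure consequence and a lottery with at most two outcomes whenever all members are. Then $V$ is an affine function of $U$, outside a set of utility vectors of dimension at most $d-1$. Both results are informative when $\dim U(\mathcal C)>d-1$.

## 5. Conclusion

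For Borel functions on Borel subsets of $\mathbb R^d$, the two-point inequalities supply the hypothesis of the Peters–Wakker extension theorem after removal of a set of dimension at most $d-1$, and this bound is best possible. Two questions are not settled here. One is whether measurability of $f$ can be dropped when $T$ is Borel. The other is whether the inequalities for $k+1$ points, $1<k<d$, reduce the bound to $d-k$.
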